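# Safe Implementation of Dynamical State Feedback for Linear Input Delay Systems: How Many Pointwise Delays Are Needed?

Claude

*Autonomous unpublished manuscript*

***Abstract*— A delay-compensating controller contains a distributed delay, which is replaced by finitely many pointwise delays when the controller is built. We ask how many are needed by a linear dynamical state feedback (LDSF), whose only state is the input itself. For a single-input plant with input delay $r$ and spectral abscissa $\alpha>0$, the least number of nodes in a stabilizing quadrature of a fixed predictor-based LDSF, with weights of absolute sum $O(r)$, is $e^{(2\alpha/3+o(1))r}$. For equidistant nodes it is $e^{(\alpha+o(1))r}$. If the gains are free, the least number of delays is only $\Theta(r)$. For the regular $\mathcal H^\infty$ state feedback problem with any number of inputs, $O(r+\ell/\log(e+\ell/r))$ delays, where $\ell=\log(1/\varepsilon)$, come within a factor $1+\varepsilon$ of the optimum over all causal linear controllers. A scalar plant shows that this order is sharp. The upper bounds rest on an explicit construction, which reproduces a stable closed loop to any accuracy with at most $2d+3$ delays whenever the controller kernel has $d$ modes and none is exponentially unstable.**

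## I. Introduction

The classical remedy for the delay in an input delay system (IDS) $\dot x(t)=Ax(t)+Bu(t-r)$ is the predictor controller [2]

$$u(t)=K\Big(e^{Ar}x(t)+\int_{-r}^0e^{-A\tau}Bu(t+\tau)\,d\tau\Big),\tag{1}$$

where $A+BK$ is Hurwitz. Distributed delays (DDs) of the same kind occur in the solutions of the $\mathcal H^\infty$ problem [3]–[5]. Replacing the integral in (1) by a quadrature can destabilize the closed-loop system (CLS), however fine the grid is [6], [7]. This defect is removed by a low-pass filter [8], or by the linear dynamical state feedback (LDSF) [9]

$$\dot u(t)=(KB+X)u(t)+(KA-XK)\Big(e^{Ar}x(t)+\int_{-r}^0e^{-A\tau}Bu(t+\tau)\,d\tau\Big)\tag{2}$$

with $X$ Hurwitz. Feng, Zhang and Wei [1] pointed out that such modifications need not preserve the performance computed for the ideal controller. They therefore optimize directly over a parameterized class of LDSFs, for which a sufficiently fine quadrature is safe. After the quadrature, the controller that actually runs has the form

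$$\dot u(t)=\sum_{j=0}^NL_j\chi(t-\tau_j),\qquad \chi=\begin{bmatrix}x\\u\end{bmatrix},\qquad 0=\tau_0<\dots<\tau_N\le r.\tag{3}$$

We call (3) a *pointwise LDSF with $N$ delays*. The example in [1] uses 500 nodes. This raises the question of how large $N$ must be for (3) to stabilize the plant, and to deliver the performance of the ideal design.

The literature on approximating DDs [8]–[13] proves convergence for a given controller as the number of nodes or states tends to infinity, in several cases with error bounds. Sufficient grid sizes for numerical predictors are derived in [14]. Sequential predictors [15] avoid the DD by adding a chain of observers whose length grows with $r$. To our knowledge, the least possible $N$ in (3) has not been determined, either within quadrature rules or beyond them.

This note gives three answers.

1. For kernels with $d$ modes, none exponentially unstable, the number of delays need not grow at all. At most $2d+3$ delays reproduce the CLS to any accuracy, for every $r$ (Theorem 1). In the basic case the count is $2d+1$, which cannot be lowered.
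2. For the regular $\mathcal H^\infty$ problem, the optimal level is attained within a factor $1+\varepsilon$ with $O(\Lambda)$ delays, where
$$\Lambda(r,\varepsilon)=r+\frac{\ell}{\log(e+\ell/r)},\qquad \ell=\log\frac1\varepsilon.\tag{4}$$
A scalar plant shows that this is sharp jointly in $r$ and $\varepsilon$ (Theorems 2 and 3).
3. For exponentially unstable single-input plants, quadrature of (2) is exponentially worse, even if only stability is required. We determine the exact exponents (Theorem 4 and Table I).

TABLE I: Least stabilizing $N$ as $r\to\infty$, for one input and spectral abscissa $\alpha>0$

| Controller class | Least $N$ |
|---|---|
| (2) with fixed $K,X$, equidistant nodes, weights of absolute sum $O(r)$ | $e^{(\alpha+o(1))r}$ |
| The same with arbitrary nodes | $e^{(2\alpha/3+o(1))r}$ |
| All pointwise LDSFs | $\Theta(r)$ |

Our construction does not approximate the integral. We differentiate the controller equation until the DD disappears, and then replace the derivatives by divided differences. Using delays in place of *output* derivatives is a known technique [16], [17]. Here the highest derivative of the controller's *own state* must be replaced, which can create unstable high-frequency roots. We exclude these by a geometric choice of the delays. The resulting lemma is a multiplicity-induced-dominancy statement for any number of suitably placed delays. For statements of this type with one and two delays, see [18], [19].

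Section II formulates the problem. Section III contains the theorems and an algorithm, and Section IV gives two examples. The proofs of the theorems are in the Appendix.

**Notation:** $\mathbb C_+$ is the open right half-plane and $\overline{\mathbb C}_+$ its closure. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for induced and $\mathcal L^2$ norms, and $\|F\|_\infty=\sup_{\overline{\mathbb C}_+}\|F(s)\|$. The largest real part of an eigenvalue of $A$ is $\alpha$. The divided difference of $y$ is $[t_0,\dots,t_j]y$, where nodes may repeat. A quasi-polynomial $\sum_ja_j(s)e^{-s\theta_j}$, with nonzero polynomials $a_j$ and distinct real $\theta_j$, has *size* $\sum_j(1+\deg a_j)$.

## II. Problem Formulation

We consider the IDS of [1],

$$\begin{aligned}\dot x(t)&=Ax(t)+Bu(t-r)+D_1w(t),\\ z(t)&=C_1\chi(t)+C_2\chi(t-r)+\int_{-r}^0C_3(\tau)\chi(t+\tau)\,d\tau+D_3w(t),\end{aligned}\tag{5}$$

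with $x\in\mathbb R^n$, $u\in\mathbb R^p$, $\nu=n+p$, $w\in\mathcal L^2$ and $C_3$ integrable. The pair $(A,B)$ is stabilizable throughout.

### A. Ideal Controllers

An *ideal controller* is an equation

$$\dot u(t)=E\dot x(t)+K_1\chi(t)+K_2\chi(t-r)+\int_{-r}^0G(\tau)\chi(t+\tau)\,d\tau\tag{6}$$

with real data and continuous $G$. Put $\widehat G(s)=\int_{-r}^0G(\tau)e^{s\tau}d\tau$. The characteristic matrix of the CLS is

$$H=\begin{bmatrix}H_p\\H_c\end{bmatrix},\qquad\begin{aligned}H_p(s)&=\begin{bmatrix}sI-A&-Be^{-sr}\end{bmatrix},\\H_c(s)&=s\begin{bmatrix}-E&I\end{bmatrix}-K_1-K_2e^{-sr}-\widehat G(s).\end{aligned}\tag{7}$$

The CLS is retarded, so it is exponentially stable if and only if $\det H$ has no zeros in $\overline{\mathbb C}_+$ [20]. We then call the controller *stabilizing*. In this case $\kappa=\|H^{-1}\|_\infty$ is finite, and the transfer matrix from $w$ to $\chi$ is $T=H^{-1}\left[\begin{smallmatrix}D_1\\0\end{smallmatrix}\right]$.

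If $H_c(s)$ is perturbed at a point $s\in\overline{\mathbb C}_+$ by a matrix of norm at most $\delta\le1/(2\kappa)$, the Neumann series gives

$$\|H_{\rm new}^{-1}(s)\|\le2\kappa,\qquad\|T_{\rm new}(s)-T(s)\|\le2\kappa^2\delta\|D_1\|.\tag{8}$$

### B. Controllers Covered by (6)

The LDSFs of [1] have no $\dot x$ term. The entries of their kernels are combinations of the entries of a function $f:[-r,0]\to\mathbb R^d$ with $f'=Mf$. They are designed with a disturbance $D_2w$ added to $\dot u$. Suppose that $D_2=ED_1$ for some $E$, as is the case if $D_2=0$ or $D_1$ has full column rank. Substituting $D_1w=\dot x-Ax-Bu(t-r)$ then turns that CLS into (5)–(6), with the same kernel and the same transfer matrix.

Predictor-type laws

$$u(t)=Fx(t)+\int_{-r}^0G_0(\tau)u(t+\tau)\,d\tau\tag{9}$$

with smooth $G_0$ are covered as well. Applying $1+d/dt$ leaves the transfer matrix unchanged and gives (6) with

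$$E=F,\quad K_1=[F,\ G_0(0)-I],\quad K_2=[0,\ -G_0(-r)],\quad G=[0,\ G_0-G_0'].\tag{10}$$

### C. Implemented Controllers

The implemented controller is always of the form (3). It measures no derivative and has no state other than $u$. As in [1], a disturbance $D_2w$ may be added to its right-hand side. Its characteristic matrix $\widetilde H$ has the block rows $H_p$ and

$$\widetilde H_c(s)=s[0,\ I]-\sum_jL_je^{-s\tau_j},$$

and its transfer matrix is $\widetilde T=\widetilde H^{-1}\left[\begin{smallmatrix}D_1\\D_2\end{smallmatrix}\right]$. This CLS is also retarded. Hence a stabilizing controller (3) is safe in the sense of [8], [9]: stability survives all sufficiently small errors in the delays and gains.

## III. Implementation by Pointwise Delays

We begin with the difference operators used in the construction. For $d\ge1$ and $0<h\le1$, let $t_0=0$ and $t_j=1000^{\,j-d-1}h$ for $1\le j\le d+1$. With divided differences taken in $t$, define

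$$\begin{aligned}\varphi_j(s)&=(-1)^jj!\,[t_0,\dots,t_j]e^{-st},\qquad0\le j\le d+1,\\ \psi(s)&=(-1)^{d+1}(d+1)!\,[0,0,t_1,\dots,t_d]e^{-st},\qquad c_\psi=\frac{(d+1)!}{t_1\cdots t_d}.\end{aligned}\tag{11}$$

*Lemma 1:* The functions $\psi(s)/c_\psi-s$ and $\varphi_j(s)/c_\psi$ are real combinations of the $e^{-st_i}$, with $i\le d$ and $i\le j$ respectively. In each combination the coefficients have absolute sum at most $3/t_1$. For $s\in\overline{\mathbb C}_+$,

$$|\varphi_j(s)-s^j|\le h|s|^{j+1},\qquad|\psi(s)-s^{d+1}|\le h|s|^{d+2}.\tag{12}$$

Moreover, $\psi$ has no zeros in $\overline{\mathbb C}_+\setminus\{0\}$, and for $s\in\overline{\mathbb C}_+$ with $|s|\ge1$,

$$|s\varphi_j(s)|\le900|\psi(s)|\quad(j\le d),\qquad|\varphi_{d+1}(s)|\le900|\psi(s)|.\tag{13}$$

The proof is in Appendix A. Thus $\psi$ acts as a derivative of order $d+1$ at low frequencies, although it contains only one true derivative, and it introduces no unstable roots.

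### A. A Fixed Number of Delays for Any Accuracy

*Theorem 1:* Let (6) be stabilizing, and let $W$ be a real monic polynomial of degree $d\ge1$ with $W(-d/d\tau)G=0$.

(i) Suppose that $W$ has no zeros in $\mathbb C_+$. For every $D_2$ and every $\varepsilon>0$, there is a stabilizing pointwise LDSF with at most $2d+3$ delays such that $\|\widetilde T-T\|_\infty\le\varepsilon$. If $E=0$ and $D_2=0$, then $2d+1$ delays suffice.

(ii) Conversely, let $p=1$, $\operatorname{rank}D_1=n$, $E=0$ and $D_2=0$. Let $K_1=[k_x,\ k_1]$ with $k_x\ne0$, $K_2=[0,\ k_2]$ and $G=[0,\ g]$, and let $W$ be the annihilating polynomial of least degree. Suppose that stabilizing pointwise LDSFs with at most $N$ delays make $\|\widetilde T-T\|_\infty$ arbitrarily small. Then $W$ has no zeros in $\mathbb C_+$. If $k_2\ne0$, then also $N\ge2d+1$.

The proof, in Appendix B, analyzes the following procedure. Repeated integration by parts shows that $W\widehat G$ equals a polynomial plus $e^{-sr}$ times a polynomial, both of degree less than $d$. This justifies Step 2.

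---

**Algorithm 1:** Pointwise implementation of (6)

1. If $W$ has imaginary zeros, replace $G(\tau)$ by $e^{\beta\tau}G(\tau)$ and $W(s)$ by $W(s+\beta)$, with $\beta>0$ small.
2. Compute the matrices $P_j,Q_j$ in
$$W(s)H_c(s)=s^{d+1}[-E,\ I]+\sum_{j=0}^d(P_j+Q_je^{-sr})s^j.\tag{14}$$
3. For small $h$, read off the gains of (3) from $\widetilde H_c=\Xi/c_\psi$, where
$$\Xi(s)=[-E\varphi_{d+1}(s),\ \psi(s)I]+\sum_{j=0}^d\big(P_j+Q_je^{-s(r-h)}\big)\varphi_j(s).\tag{15}$$
4. If $D_2\ne0$, take $b>0$ large and then $\eta>0$ small, and use
$$\dot u(t)=(1+b)\sum_jL_j\chi(t-\tau_j)-\frac b\eta\big(u(t)-u(t-\eta)\big).\tag{16}$$

---

Consider a supply rate $\mathsf s(z,w)=z^\top\Pi_1z+2z^\top\Pi_2w+w^\top\Pi_3w$ with $\Pi_1\preceq0$. Call a CLS *strictly dissipative* if it is exponentially stable and there is $\delta>0$ such that $\int_0^t\mathsf s\ge\delta\int_0^t|w|^2$ for all $t$ and $w$, with zero initial data. The strict matrix inequalities of [1, Th. 1] certify this property.

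*Corollary 1:* Let an LDSF of [1] with $d$ kernel functions make (5) strictly dissipative. Suppose that the eigenvalues of $M$ have nonnegative real parts, as they do for polynomial and trigonometric kernels, and that $D_2=ED_1$ for some $E$. Then a pointwise LDSF with at most $2d+3$ delays makes (5) strictly dissipative for the same supply rate.

*Proof:* Apply Theorem 1(i) with $W(s)=\det(sI+M)$, which annihilates the kernel by the Cayley–Hamilton theorem. The quadratic form $w\mapsto\int_0^\infty\mathsf s$ depends continuously on the transfer matrix, so it stays coercive for small $\varepsilon$. For finite $t$, set $w=0$ after time $t$ and use $\Pi_1\preceq0$. ■

### B. The Cost of Optimal Performance

We now take $z=\left[\begin{smallmatrix}Cx\\u\end{smallmatrix}\right]$. Call a bounded causal linear operator $w\mapsto u$ on $\mathcal L^2(0,\infty)$ *admissible* if it yields $x\in\mathcal L^2$ for every $w$, with zero initial data. Let $\gamma_{\rm opt}(r)$ be the infimum of the $\mathcal L^2$ gain from $w$ to $z$ over admissible operators. This benchmark allows infinite memory, time variation and direct measurement of $w$.

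*Theorem 2:* Suppose that $(C,A)$ has no unobservable mode on the imaginary axis and that $\gamma_{\rm opt}(1)>0$. There is a constant $c$, depending only on $(A,B,C,D_1)$, with the following property. For all $r\ge1$, $0<\varepsilon\le1/2$ and $D_2$, some stabilizing pointwise LDSF with

$$N\le c\,\Lambda(r,\varepsilon)$$

has $\mathcal L^2$ gain at most $(1+\varepsilon)\gamma_{\rm opt}(r)$. If $D_2=0$, its gains can be taken to satisfy $\sum_j\|L_j\|\le(e^r/\varepsilon)^c$.

The next theorem holds for arbitrary gains and delays, even delays longer than $r$.

*Theorem 3:* (i) If $\alpha>0$, every stabilizing pointwise LDSF satisfies

$$\alpha r\le40(\nu+1)(p+1)(N+1)^p.\tag{17}$$

(ii) For $\dot x(t)=x(t)+u(t-r)+w(t)$, $z=u$ and $D_2=0$, we have $\gamma_{\rm opt}(r)=e^r$. Every stabilizing pointwise LDSF with gain at most $(1+\varepsilon)e^r$, where $\varepsilon>0$, satisfies

$$\varepsilon\ge r\Big(2+\frac{2\pi(N+2)}r\Big)^{-(13N+19)}.\tag{18}$$

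Consequently $N+2\ge\Lambda(r,\varepsilon)/300$ for all $r\ge1$ and $\varepsilon\le1/2$.

Theorems 2 and 3 are proved in Appendices C and D.

*Corollary 2:* If $\alpha\le0$, then $2n+1$ delays suffice for stabilization at every $r$. If $\alpha>0$ and $p=1$, the least stabilizing $N$ is $\Theta(r)$ as $r\to\infty$.

*Proof:* For the first claim, apply Theorem 1(i) to (2) with $W(s)=\det(sI-A)$. For the second, use (17) and Theorem 2 with $C=D_1=I$. ■

### C. The Cost of Quadrature

Fix $c_0\ge1$. A *quadrature with $N$ nodes* replaces the integral in (2) by

$$\sum_{j=1}^N\varpi_je^{A\theta_j}Bu(t-\theta_j),\qquad\theta_j\in[0,r],\qquad\sum_j|\varpi_j|\le c_0r.\tag{19}$$

This includes every rule with positive weights that integrates constants exactly, such as the trapezoidal, Simpson and Gauss rules. The quadrature is *equidistant* if its nodes form an arithmetic progression with step at least $r/N$.

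*Theorem 4:* Let $p=1$ and $\alpha>0$. Fix $X<0$, and fix $K$ with $A+BK$ Hurwitz. Let $N_{\rm q}(r)$ be the least number of nodes of a quadrature for which the CLS is exponentially stable. Let $N_{\rm eq}(r)$ be the same number for equidistant quadratures. Then

$$\lim_{r\to\infty}\frac{\log N_{\rm q}(r)}r=\frac{2\alpha}3,\qquad\lim_{r\to\infty}\frac{\log N_{\rm eq}(r)}r=\alpha.$$

The proof is in Appendix E. Its lower bounds use only stability of the implemented CLS, and assume nothing about the accuracy of the rule.

*Remark 1:* These theorems count delays. Algorithm 1 uses very short delays and relies on cancellations among large gains. We prove no quantitative tolerance to rounding or delay mismatch. The numerical constants, including the ratio 1000, are chosen to keep the proofs short.

## IV. Examples

*Example 1:* For $\dot x(t)=u(t-r)+w(t)$ and $K=X=-1$, controller (2) reads $\dot u(t)=-2u(t)-x(t)-\int_{-r}^0u(t+\tau)d\tau$. Here $W(s)=s$, and after Step 1 the row (14) is

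$$\big[\,s+\beta,\quad s^2+(2+\beta)s+1+2\beta-e^{-\beta r}e^{-sr}\,\big].$$

Since $Q_1=0$, the shift from $r$ to $r-h$ in (15) can be omitted. With $\nabla y(t)=y(t)-y(t-t_1)$, Step 3 gives

$$\dot u(t)=\Big(\frac1{t_1}-1-\frac\beta2\Big)\nabla u(t)-\frac12\nabla x(t)-\frac{t_1}2\Big(\beta x(t)+(1+2\beta)u(t)-e^{-\beta r}u(t-r)\Big).$$

For $D_2=0$ and every $r$, this controller with two delays reproduces the ideal CLS to any accuracy, when first $\beta$ and then $t_1$ are taken small.

*Example 2:* The controller simulated in [1] has $r=5$ and kernel functions $1,e^\tau,e^{2\tau},e^{3\tau},e^{-0.1\tau}$. The condition $D_2=ED_1$ holds because $D_1$ is a nonzero column. Only the last kernel function violates the hypothesis of Theorem 1(i). Its Chebyshev interpolant of degree five on $[-5,0]$ has error at most

$$\frac{2(0.125)^6e^{0.5}}{6!}<2\cdot10^{-8},$$

and (8) controls the effect of this substitution. For the modified kernel, $W(s)=s^6(s+1)(s+2)(s+3)$. Provided the substitution meets the smallness condition of (8), 21 delays reproduce the modified CLS to any accuracy.

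## V. Conclusion and Future Studies

For exponentially unstable single-input plants, safe implementation of (2) by quadrature has a cost that is exponential in the delay. The same controller structure, with the freely chosen gains advocated in [1], needs only a linear number of delays. In the regular $\mathcal H^\infty$ problem it approaches the ideal level faster than exponentially in the number of delays.

Two questions remain open. For $p\ge2$ and $\alpha>0$, our bounds on the least stabilizing $N$ leave a gap between $r^{1/p}$ and $r$. It would also be useful to know how $N$ grows when the precision of the gains is prescribed.

## Appendix

### A. Proof of Lemma 1

The Hermite–Genocchi formula [21] states that $j!\,[t_0,\dots,t_j]y=\mathbb E\,y^{(j)}(\sum_lt_lY_l)$, where $(Y_0,\dots,Y_j)$ is uniformly distributed on the simplex. For $s\in\overline{\mathbb C}_+$ it gives $|\varphi_j|\le|s|^j$ and (12).

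*Upper bounds.* Put $\phi_j=t_1\cdots t_j\,\varphi_j/j!$ and $b_i=|s|^it_1\cdots t_i/i!$. We claim that

$$|\phi_j(s)|\le2.1\,b_i\qquad(0\le i\le j).\tag{20}$$

The function $y(t)=[t_0,\dots,t_{i-1},t]e^{-s\,\cdot}$ satisfies $|y(t)|\le|s|^i/i!$ for $t\ge0$, and

$$[t_0,\dots,t_j]e^{-s\,\cdot}=\sum_{l=i}^j\frac{y(t_l)}{\prod_{i\le k\le j,\,k\ne l}(t_l-t_k)}.$$

Since $\prod_{k\ge1}(1-1000^{-k})>0.998$, we have

$$\frac{t_{i+1}\cdots t_j}{\prod_{i\le k\le j,\,k\ne l}|t_l-t_k|}\le0.998^{-2}\prod_{i<k\le l}\frac{t_k}{t_l}.$$

For $l=i,i+1,\dots$ the last products are $1,1,10^{-3},10^{-9},\dots$. This proves (20). The case $i=0$ also shows that the coefficients of $\phi_j$ have absolute sum at most $2.1$.

Let $\psi_j=(-1)^{j+1}t_1\cdots t_j[0,0,t_1,\dots,t_j]e^{-st}$. The recursion for divided differences gives

$$\psi_0=s,\qquad\psi_j=\psi_{j-1}-\phi_j/t_j,\qquad\psi=c_\psi\psi_d.\tag{21}$$

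Also $\varphi_{d+1}/c_\psi=\phi_{d+1}/t_{d+1}$, and for $j\le d$ the function $\varphi_j/c_\psi$ is $\phi_j$ times a number in $(0,1]$. The assertions about coefficients follow.

*A model function.* Let $\mu_i(\zeta)=(i+1)\int_0^1(1-t)^ie^{-\zeta t}dt$. Take $i\ge1$, $\zeta\in\overline{\mathbb C}_+$ and $\sigma=|\zeta|/(i+1)$. Integration by parts gives $\zeta\mu_i=(i+1)(1-\mu_{i-1})$. We use $\operatorname{Re}(1-v)\ge|1-v|^2/2$ for $|v|\le1$, then $i(1-t)^{i-1}\ge\frac12(i+1)(1-t)^i$, and then Jensen's inequality:

$$\sigma|\mu_i|\ge\operatorname{Re}(1-\mu_{i-1})\ge\frac{i+1}4\int_0^1(1-t)^i|1-e^{-\zeta t}|^2dt\ge\frac{|1-\mu_i|^2}4\ge\frac{1-2|\mu_i|}4.$$

Hence

$$|\mu_i(\zeta)|\ge\frac1{2+4\sigma}.\tag{22}$$

*Lower bound.* Fix $s\in\overline{\mathbb C}_+\setminus\{0\}$. Let $i\in\{0,\dots,d\}$ be the largest index with $\sigma:=|s|t_i/(i+1)\le10$, and put $a=|s|b_i/(i+1)$.

For $i\ge1$, the Hermite–Genocchi formula gives $|\psi_i|=a\,|\mathbb E\exp(-s\sum_{l=1}^it_lY_l)|$. Here each $Y_l$ has density $(i+1)(1-t)^i$ and mean $1/(i+2)$. Dropping the terms with $l<i$ changes the expectation by at most $\sigma/999$ and leaves $\mu_i(st_i)$. By (22),

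$$\frac{|\psi_i|}a\ge\frac1{2+4\sigma}-\frac\sigma{999}.$$

This also holds for $i=0$, where $|\psi_0|=a$.

If $i<d$, then $|s|t_{i+1}/(i+1)\ge\max(10,1000\sigma)$. Thus (20) and (21) give

$$|\psi_d-\psi_i|\le\frac{2.2\,b_i}{t_{i+1}}\le\frac{2.2\,a}{\max(10,1000\sigma)}.$$

In all cases,

$$(2+4\sigma)\frac{|\psi_d|}a\ge1-\frac{420}{999}-0.44-0.0088>0.1.$$

Therefore $|\psi_d|\ge a/420$, that is,

$$|\psi(s)|\ge\frac{|s|^{i+1}\Pi}{420},\qquad\Pi=\prod_{i<l\le d}\frac{l+1}{t_l}.$$

In particular $\psi(s)\ne0$.

Now let $|s|\ge1$. Every factor of $\Pi$ is at least one. For $j\le i$ we have $|\varphi_j|\le|s|^i$. For $i<j\le d$, (20) gives $|\varphi_j|\le2.1|s|^i\Pi$. Finally, (20) with $i+1$ in place of $i$ gives $|\varphi_{d+1}|\le2.1|s|^{i+1}\Pi$. This proves (13). ■

### B. Proof of Theorem 1

*Part (i).* By (8), Step 1 preserves stability and changes $T$ arbitrarily little. We may therefore assume that $W$ is Hurwitz.

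First let $D_2=0$. Let $\Gamma\ge2$ be an upper bound for each of

$$\kappa,\quad\|A\|+\|B\|,\quad\|D_1\|,\quad\|E\|,\quad\sum_j(\|P_j\|+\|Q_j\|),\quad\sup_{\overline{\mathbb C}_+}\frac{(1+|s|)^d}{|W(s)|},\quad\frac1r,\quad\frac1\varepsilon.$$

Take $h=10^{-16}\Gamma^{-12}$ and $R=10^7\Gamma^3$. By Lemma 1, $\Xi/c_\psi$ is the row of a pointwise LDSF with

$$\sum_j\|L_j\|\le9\Gamma/t_1\le10^{3d+17}\Gamma^{13}.\tag{23}$$

Its delays are $t_1,\dots,t_d$ and $r-h+t_0,\dots,r-h+t_d$, together with $t_{d+1}$ if $E\ne0$. Multiplying the controller row by a nonzero scalar affects neither the invertibility of $\widetilde H(s)$ nor $\widetilde T(s)$. We use a different scalar in each of two regions of $\overline{\mathbb C}_+$.

For $|s|\ge R$, use the row $s\Xi/\psi$. By (13), the characteristic matrix becomes

$$s\begin{bmatrix}I&0\\-E\varphi_{d+1}/\psi&I\end{bmatrix}+Z(s),\qquad\|Z(s)\|\le901\Gamma.$$

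The triangular matrix has an inverse of norm at most $901\Gamma$. Hence the sum is invertible and $\|\widetilde T(s)\|\le1802\Gamma^2/R\le\varepsilon/2$. The same argument with the row $s^{-d}WH_c$ gives $\|T(s)\|\le\varepsilon/2$.

For $|s|\le R$, use the row $\Xi/W$. From (12) and $|e^{-s(r-h)}-e^{-sr}|\le h|s|$,

$$\Big\|\frac\Xi W-H_c\Big\|\le\frac{4h\Gamma(1+|s|)^{d+2}}{|W(s)|}\le4h\Gamma^2(1+R)^2\le\frac1{2\Gamma^4}.$$

By (8), $\widetilde H(s)$ is invertible and $\|\widetilde T(s)-T(s)\|\le1/\Gamma\le\varepsilon$. This settles the case $D_2=0$.

For general $D_2$, start from the controller just obtained, with accuracy $\varepsilon/2$, and pass to (16). This adds one delay. After division by $1+b$, the disturbance matrix becomes $D_2/(1+b)$, and the term $s$ of the controller row becomes $s\,\omega_b(\eta s)$, where

$$\omega_b(\zeta)=\frac{\zeta+b(1-e^{-\zeta})}{(1+b)\zeta}.$$

Taking real parts shows that the numerator vanishes in $\overline{\mathbb C}_+$ only at $\zeta=0$. Moreover, $\omega_b(0)=1$ and $\omega_b\to1/(1+b)$ at infinity. So $|\omega_b|$ has a positive lower bound on $\overline{\mathbb C}_+$.

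For fixed $b$, the new characteristic matrix therefore has an inverse of norm $O(1/|s|)$ for large $|s|$, uniformly in $\eta$. As $\eta\to0$, it converges to $\widetilde H$ on compact sets. Thus (16) is stabilizing for small $\eta$, and its transfer matrix converges uniformly to $\widetilde H^{-1}\left[\begin{smallmatrix}D_1\\D_2/(1+b)\end{smallmatrix}\right]$. Choosing $b$ large completes the proof.

*Part (ii).* Take a sequence of such controllers with $\widetilde T\to T$. As a function of $s$, each row $\widetilde H_c$ solves

$$\partial_s^2\prod_{j=1}^N(\partial_s+\tau_j)\,\widetilde H_c=0,$$

where unused delays are set to zero. Scale each row so that its derivatives of orders $0,\dots,N+1$ at $s=0$ form a unit vector. Along a subsequence, these vectors and the delays converge. The scaled rows then converge locally uniformly to a nonzero row $H_*$, whose entries are quasi-polynomials of size at most $N+2$.

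From $\widetilde H_c\widetilde T=0$ we get $H_*T=0$. Since $T$ has rank $n$, it follows that $H_*=qH_c$ for a scalar function $q$. Because $k_x\ne0$, this function is a nonzero quasi-polynomial, $q=\sum_\theta q_\theta(s)e^{-s\theta}$. The scaled characteristic determinants converge to $q\det H$. By Hurwitz's theorem, $q$ has no zeros in $\mathbb C_+$.

The last entry of $H_c$ is $R_0+R_1e^{-sr}$, with $R_0=s-k_1-U_0$ and $R_1=-k_2+U_1$. Here $U_0$ and $U_1$ are the Laplace transforms of $g(-t)$ and $g(-r-t)$, with $g$ continued analytically. By minimality, both are strictly proper with reduced denominator $W$. Distinct exponentials are linearly independent over the rational functions. Hence every coefficient

$$q_\theta R_0+q_{\theta-r}R_1$$

of the last entry of $H_*$ is a polynomial.

Let $W(\lambda)=0$. If some $q_\theta(\lambda)\ne0$, the coefficient at the smallest such $\theta$ would have a pole at $\lambda$. Thus $q(\lambda)=0$, and so $\lambda\notin\mathbb C_+$.

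The coefficient at the smallest exponent is a nonzero multiple of the numerator of $R_0$, which has degree $d+1$. The coefficient at the largest exponent is a nonzero multiple of the numerator of $R_1$, which has degree $d$ if $k_2\ne0$. Therefore $N+2\ge(d+2)+(d+1)$. ■

### C. Proof of Theorem 2

Steps 2–4 construct a suboptimal predictor controller of the type known from [3]–[5]. We derive it because we need bounds that are uniform in $r$ and $\varepsilon$. Constants $c_i$ depend only on $(A,B,C,D_1)$. A quantity is *moderate* if it is bounded by $(e^r/\varepsilon)^{c}$ for such a constant $c$.

*Step 1: regularization.* The level $\gamma_{\rm opt}=\gamma_{\rm opt}(r)$ is finite by (1). It is at least $\gamma_{\rm opt}(1)$, since a controller can add delay. Set

$$\gamma_1=(1+\varepsilon/2)\gamma_{\rm opt},\qquad\gamma=(1+3\varepsilon/4)\gamma_{\rm opt}.$$

The matrix $\left[\begin{smallmatrix}i\omega I-A\\C\end{smallmatrix}\right]$ has a left inverse bounded uniformly in $\omega$. By Plancherel's theorem, $\|x\|\le c_1(\|z\|+\|w\|)$ for every admissible operator. We can therefore replace $C$ by $\left[\begin{smallmatrix}C\\\delta I\end{smallmatrix}\right]$, with $\delta=\varepsilon/c_2\le1$, and still have an admissible operator $\mathcal Q$ of gain at most $\gamma_1$. From now on $|Cx|\ge\delta|x|$.

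*Step 2: a Riccati equation.* Let $Y(\theta)$ solve

$$Y'=A^\top Y+YA+C^\top C-Y(BB^\top-\gamma^{-2}D_1D_1^\top)Y,\qquad Y(0)=0.$$

Differentiating this equation shows that $Y'(\theta)$ is congruent to $C^\top C$, so $Y(\theta)$ is nondecreasing. Let $\dot x=Ax+Bv+D_1w$, and let $w(t)=\gamma^{-2}D_1^\top Y(a+\theta-t)x(t)$ on $[a,a+\theta]$, with $w=0$ afterwards. Completing squares gives

$$x(a)^\top Y(\theta)x(a)\le\int_a^{a+\theta}\big(|Cx|^2+|v|^2-\gamma^2|w|^2\big)dt.\tag{24}$$

If $v$ is a fixed $\mathcal L^2$ signal plus a bounded causal linear function of $w$, this feedback equation for $w$ is of Volterra type. It is solved by Picard iteration.

Take $a=0$, $x(0)=x_0$ and $v=v_0+(\mathcal Qw)(\cdot-r)$. Here $v_0$ is the signal that a fixed stabilizing gain generates from $x_0$ in the undisturbed, delay-free plant. Then

$$x_0^\top Y(\theta)x_0\le(\gamma_1\|w\|+c_3|x_0|)^2-\gamma^2\|w\|^2\le8c_3^2|x_0|^2/\varepsilon.$$

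Hence $Y(\theta)$ exists for all $\theta\ge0$. It converges to a solution $Y\succeq0$ of the algebraic Riccati equation, and $\|Y\|$ is moderate.

For $\tilde w\in\mathcal L^2(0,r)$, let $\xi'=A\xi+D_1\tilde w$ with $\xi(0)=0$, and put $\mathcal A\tilde w=(C\xi,\ Y^{1/2}\xi(r))$. Apply $\tilde w$ to the loop with $\mathcal Q$ on $[0,r]$, where the delayed input vanishes. Continue as in (24) with $a=r$, and let $\theta\to\infty$. This gives

$$\|\mathcal A\tilde w\|^2-\gamma^2\|\tilde w\|^2\le(\gamma_1^2-\gamma^2)\|\tilde w\|^2,$$

so $\|\mathcal A\|\le\gamma_1$.

*Step 3: the ideal controller.* For $x\in\mathbb C^n$ and $\phi\in\mathcal L^2(0,r)$, let

$$V=\max_{\tilde w}\Big\{\int_0^r\big(|C\xi|^2-\gamma^2|\tilde w|^2\big)d\theta+\xi(r)^*Y\xi(r)\Big\}\ge0,$$

where $\xi'=A\xi+B\phi+D_1\tilde w$ and $\xi(0)=x$. The objective is $\|\mathcal A\tilde w+y\|^2-\gamma^2\|\tilde w\|^2$, where $y$ depends linearly on $(x,\phi)$ with moderate norm. It has a unique critical point, which is the maximizer and has norm at most $\|y\|/(\gamma-\gamma_1)$. This point is $\tilde w=\gamma^{-2}D_1^\top\lambda$, where

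$$\begin{bmatrix}\xi\\\lambda\end{bmatrix}'=\mathsf H\begin{bmatrix}\xi\\\lambda\end{bmatrix}+\begin{bmatrix}B\phi\\0\end{bmatrix},\qquad\mathsf H=\begin{bmatrix}A&\gamma^{-2}D_1D_1^\top\\-C^\top C&-A^\top\end{bmatrix},\tag{25}$$

with $\xi(0)=x$ and $\lambda(r)=Y\xi(r)$. This boundary value problem is thus uniquely solvable, and $\xi(r)$ and $\lambda(0)$ are linear in $(x,\phi)$ with moderate norm.

Put $\Sigma=[I,\ 0]e^{-\mathsf Hr}\left[\begin{smallmatrix}I\\Y\end{smallmatrix}\right]$. Then

$$\Sigma\,\xi(r)=x+\int_0^r[I,\ 0]e^{-\mathsf H\theta}\begin{bmatrix}B\\0\end{bmatrix}\phi(\theta)\,d\theta.$$

The case $\phi=0$ shows that $\Sigma^{-1}$ exists and has moderate norm. The law $u(t)=-B^\top Y\xi(r)$, with $x=x(t)$ and $\phi(\theta)=u(t-r+\theta)$, is therefore (9) with

$$F=-B^\top Y\Sigma^{-1},\qquad G_0(\tau)=F[I,\ 0]e^{-\mathsf H(\tau+r)}\begin{bmatrix}B\\0\end{bmatrix}.$$

*Step 4: stability, gain and $\kappa$.* Fix $s\in\overline{\mathbb C}_+$ and $\chi=(x,u)\in\mathbb C^\nu$, and take $\phi(\theta)=e^{s(\theta-r)}u$. Put

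$$v_p=H_p(s)\chi,\qquad v_c=u+B^\top Y\xi(r)=[-F,\ I-\widehat G_0(s)]\chi.$$

Integrating $(\lambda^*\xi)'$ gives $V=\lambda(0)^*x+\int_0^r\lambda^*B\phi\,d\theta$. By (25), the function

$$J(\theta)=|C\xi|^2+\gamma^{-2}|D_1^\top\lambda|^2+2\operatorname{Re}\lambda^*(A\xi+B\phi)$$

satisfies $J'=2\operatorname{Re}(s\lambda^*B\phi)$. The Riccati equation gives $J(r)=|v_c|^2-|u|^2$. At $\theta=0$ we have $A\xi+B\phi=sx-v_p$. Integrating $J'$ now yields

$$|Cx|^2+|u|^2+2V\operatorname{Re}s=|v_c|^2+2\operatorname{Re}\lambda(0)^*v_p-\gamma^{-2}|D_1^\top\lambda(0)|^2.\tag{26}$$

The left side is at least $\delta^2|\chi|^2$. Since $\|\phi\|\le\sqrt r\,|u|$, the norm $|\lambda(0)|$ is at most a moderate multiple of $|\chi|$, uniformly in $s$. Hence $|\chi|$ is at most a moderate multiple of $|v_p|+|v_c|$.

Passing to (10) multiplies $v_c$ by $s+1$. The resulting ideal controller is therefore stabilizing, with moderate $\kappa$. Taking $v_p=D_1w$ and $v_c=0$ in (26) gives $|z|^2\le\gamma^2|w|^2$, so its gain is at most $\gamma$.

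*Step 5: implementation.* Let $\varepsilon'=\varepsilon\gamma_{\rm opt}(1)/(8(1+\|C\|))$. It suffices to approximate $T$ within $2\varepsilon'$.

We have $e^{-\tau}G(\tau)=G_Le^{-(\mathsf H+I)\tau}G_R$, where $G_L$ and $G_R$ have moderate norm and $\|\mathsf H+I\|\le c_4$. Let $P$ be the Taylor polynomial of this function at $0$ of degree $k-1$. Then

$$\int_{-r}^0\|G(\tau)-e^\tau P(\tau)\|\,d\tau\le\|G_L\|\|G_R\|e^{c_4r}\Big(\frac{ec_4r}k\Big)^k.$$

Take $k=\lceil c_5\Lambda\rceil$ with $c_5\ge e^2c_4$, and write $y=\ell/r$ and $L=\log(e+y)$. Since $1\le L\le\sqrt{e+y}$, we have $e(1+y/L)\ge\sqrt{e+y}$. Consequently

$$k\log\frac k{ec_4r}\ge c_5r\Big(1+\frac yL\Big)\frac L2\ge\frac{c_5}2(r+\ell).$$

For $c_5$ large, (8) shows that replacing $G$ by $e^\tau P$ preserves stability, at most doubles $\kappa$, and changes $T$ by at most $\varepsilon'$. The new kernel satisfies the hypothesis of Theorem 1(i) with $W(s)=(s+1)^k$. That theorem, with accuracy $\varepsilon'$, gives the required controller with $N\le2k+3$.

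Finally, $k=O(r+\ell)$, so the derivatives of $P$ at $0$ and $-r$ are moderate. The formula

$$\int_{-r}^0P(\tau)e^{(s+1)\tau}d\tau=\sum_{j<k}(-1)^j\frac{P^{(j)}(0)-P^{(j)}(-r)e^{-(s+1)r}}{(s+1)^{j+1}}$$

shows that the coefficients in (14) are moderate. Also $(1+|s|)^k\le2^k|W(s)|$ on $\overline{\mathbb C}_+$. Thus $\Gamma$ can be taken moderate, and (23) gives the bound on the gains. ■

### D. Proof of Theorem 3

*Lemma 2:* Let $\Delta(s)=\sum_ja_j(s)e^{-s\theta_j}$, with $0=\theta_0<\theta_1<\cdots$, be a complex quasi-polynomial of size $m$ without zeros in $\mathbb C_+$. Then

$$|\Delta(s)|\le|\Delta(1)|\Big(\frac{|s+1|^2}{\operatorname{Re}s}\Big)^{2m},\qquad s\in\mathbb C_+.\tag{27}$$

If, in addition, $r>0$, $\lambda\in\mathbb C_+$ and $a_j(\lambda)=0$ whenever $\theta_j<r$, then $r\operatorname{Re}\lambda\le40m$.

*Proof:* Normalize $a_0$ to be monic. One continuous branch of $\arg\Delta$ on $\mathbb C_+$ then tends to $0$ as $\operatorname{Re}s\to\infty$ along every horizontal line. A nonzero real quasi-polynomial of size at most $m$ has at most $m-1$ real zeros [22, Part V, Problem 75].

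Suppose that $|\arg\Delta|>\pi(m-1)$ at some point. On the horizontal line through it, the argument takes $m$ distinct values congruent modulo $\pi$ to some $\vartheta$. Then $\operatorname{Im}(e^{-i\vartheta}\Delta)$ has $m$ zeros on that line without vanishing identically, a contradiction.

Hence $\Delta^{1/(2m)}$ maps $\mathbb C_+$ into itself. With $\varrho=|s-1|/|s+1|$, the Schwarz–Pick lemma gives

$$\Big|\frac{\Delta(s)}{\Delta(1)}\Big|^{1/(2m)}\le\frac{1+\varrho}{1-\varrho}\le\frac4{1-\varrho^2}=\frac{|s+1|^2}{\operatorname{Re}s}.$$

This is (27).

For the second claim, replace $s$ by $s\operatorname{Re}\lambda+i\operatorname{Im}\lambda$. We may then assume that $\lambda=1$, and we must show that $r\le40m$. Note that $m\ge2$.

Put $r_0=r-2\pi m-4m-1$. Let $\beta$ be the convolution of the uniform density on $[r_0,r_0+2\pi m]$ with $4m+1$ uniform densities on $[0,1]$. It is of class $C^{4m}$ and is supported in $[r_0,r]$. Its transform $\widehat\beta(\zeta)=\int\beta(\tau)e^{\zeta\tau}d\tau$ vanishes at $il/m$ for all integers $l\ge1$, and

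$$|\widehat\beta(\zeta)|\le e^{-r_0/2}(2/|\zeta|)^{4m+1}\qquad\text{for }\operatorname{Re}\zeta=-\tfrac12.$$

Define

$$b(\tau)=\beta(\tau)\prod_j\big(1-e^{i(\tau-\theta_j)/m}\big)^{\deg a_j}=\beta(\tau)\sum_{l=0}^{m-1}b_le^{il\tau/m}.$$

Here $b_0=1$ and $\sum_l|b_l|\le2^m$, so $\int b=1$. Let $y(\tau)=e^{-\tau}\int_{-\infty}^\tau b$, which equals $e^{-\tau}$ for $\tau\ge r$. The function $b$ vanishes to order $\deg a_j$ at $\theta_j$, and $a_j(1)=0$ for $\theta_j<r$. Therefore

$$\sum_j\big(a_j(-d/d\tau)y\big)(\theta_j)=\sum_ja_j(1)y(\theta_j)=\Delta(1).$$

Fourier inversion of $y$ along $s=\frac12+i\omega$ turns this identity into

$$\Delta(1)=\frac1{2\pi}\int_{\mathbb R}\frac{\Delta(s)}{1-s}\sum_lb_l\widehat\beta(\zeta_l)\,d\omega,\qquad\zeta_l=s-1+\frac{il}m.$$

The decay of $\widehat\beta$ justifies differentiating under the integral. We have $|s+1|\le|\zeta_l|+\sqrt5\le6|\zeta_l|$ and $\int d\omega/|s^2-1|\le2\pi$. Inserting (27), we obtain

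$$1\le2^m\,4^m\,12^{4m+1}e^{-r_0/2}.$$

Thus $r_0\le24.1m+5$, and $r\le34.4m+6\le40m$. ■

*Part (i).* Expand $\Delta=\det\widetilde H$ in powers of the factor $e^{-sr}$ in $H_p$. The term of order zero has the factor $\det(sI-A)$, and all other terms have delay at least $r$. So every coefficient of $\Delta$ with delay less than $r$ vanishes at every eigenvalue of $A$.

Each exponent of $\Delta$ has the form $lr+\tau_{j_1}+\dots+\tau_{j_p}$ with $0\le l\le p$. Each coefficient has degree at most $\nu$, and the undelayed coefficient is nonzero. Hence $m\le(\nu+1)(p+1)(N+1)^p$, and Lemma 2 gives (17).

*Part (ii).* Controller (1) with $K=-(1+b)$ has gain $e^r(1+1/b)$ for every $b>0$. Conversely, $x\in\mathcal L^2$ forces $\int_0^\infty e^{-t}(e^{-r}u+w)\,dt=0$. For $w=e^{-t}$ this gives $\|u\|\ge e^r\|w\|$. Thus $\gamma_{\rm opt}(r)=e^r$.

Write $\widetilde H_c=[L,\ D]$. Then $\Delta=(s-1)D+e^{-sr}L$ has size at most $3N+4$, and the transfer function from $w$ to $u$ is $-L/\Delta$. The function $U=e^{-r}L/\Delta$ satisfies $U(1)=1$ and $\|U\|_\infty\le1+\varepsilon$. So $1+\varepsilon-U$ has nonnegative real part and equals $\varepsilon$ at $s=1$. Schwarz's lemma gives $|1-U|\le2\varepsilon\varrho/(1-\varrho)$. Consequently

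$$R(s)=\frac{1-U(s)}{s-1}\qquad\text{satisfies}\qquad|R(s)|\le\varepsilon\frac{|s+1|}{\operatorname{Re}s}.$$

From the definitions,

$$\frac{D(s)}{\Delta(s)}=\frac{1-e^{(1-s)r}}{s-1}+e^{(1-s)r}R(s).$$

At the points $s_k=1+2\pi ik/r$, this gives $D(s_0)=\Delta(1)(r+R(1))$ and $D(s_k)=\Delta(s_k)R(s_k)$ for $k\ge1$.

We now use the recurrence argument behind Turán's power sum method [23]. The sequence $D(s_k)$ is a combination of $1$, $k$ and $N$ geometric sequences with unimodular ratios. Hence $\sum_{k=0}^{N+2}q_kD(s_k)=0$ for some $q_k$ with $|q_0|=1$ and $\sum_k|q_k|\le2^{N+2}$. Put $Z=2+2\pi(N+2)/r$, so that $|s_k+1|\le Z$. By (27),

$$r|\Delta(1)|\le2^{N+2}\max_{0\le k\le N+2}|\Delta(s_k)R(s_k)|\le Z^{N+2}\,Z^{4(3N+4)}\,\varepsilon Z\,|\Delta(1)|.$$

This is (18).

Let $r\ge1$. If $N+2\le\ell$, then $\log Z\le3\log(e+\ell/r)$, and (18) gives

$$N+2\ge\frac{\ell}{39\log(e+\ell/r)}.$$

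If $N+2>\ell$, the same inequality is trivial. Part (i) gives $N+1\ge r/240$. Together these imply $\Lambda\le279(N+2)$. ■

### E. Proof of Theorem 4

Throughout, $r$ is large, and $c,C$ denote positive constants independent of $r$ and of the quadrature. Put

$$g(\theta)=(KA-XK)e^{A\theta}B,\qquad I_r(s)=\int_0^rg(\theta)e^{-s\theta}d\theta,\qquad S(s)=\sum_j\varpi_jg(\theta_j)e^{-s\theta_j},$$

and let $\mathcal E=S-I_r$ be the quadrature error. Further, let

$$a(s)=\det(sI-A),\qquad b_\theta(s)=(KA-XK)e^{A\theta}\operatorname{adj}(sI-A)B.$$

Then $aI_r=b_0-e^{-sr}b_r$. The characteristic function of the CLS with (2) is

$$\Delta_0=(s-KB-X)a-b_0=(s-X)\det(sI-A-BK).$$

After quadrature it becomes $\Delta_0(1-R\mathcal E)$, where $R=a/\Delta_0$. We have $|R|\le C/(1+|s|)$ on $\overline{\mathbb C}_+$, and $|R|\ge c/|s|$ for large $|s|$. Also $|g(\theta)|+|g'(\theta)|\le Cr^{n-1}e^{\alpha\theta}$ on $[0,r]$.

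*Upper bounds.* Split $[0,r]$ into $N$ equal cells, and place one node of weight $r/N$ in each. Put $\Theta_0=r^ne^{\alpha r}$. On $\overline{\mathbb C}_+$, each cell contributes at most $C(r/N)^2\Theta_0$ to $|R\mathcal E|$. The midpoint rule therefore has $\|R\mathcal E\|_\infty<1$ once $N\ge Cr^2\Theta_0$. This gives the upper bound for $N_{\rm eq}$.

For $N_{\rm q}$ we use stratified sampling [24]: choose the nodes independently and uniformly in their cells. The contributions of the cells are then independent and have mean zero. Hoeffding's inequality gives, for each $\omega$,

$$\mathbb P\big(|R\mathcal E(i\omega)|>\tfrac12\big)\le4\exp\Big(-\frac{cN^3}{r^4\Theta_0^2}\Big).$$

For every choice of nodes, $|R\mathcal E(i\omega)|\le\frac12$ when $|\omega|\ge Cr\Theta_0$, and its derivative in $\omega$ is bounded by $Cr^2\Theta_0$. A union bound over $e^{Cr}$ frequencies shows that, for $N^3\ge Cr^5\Theta_0^2$, some choice has $|R\mathcal E|\le\frac34$ on the imaginary axis. By the maximum principle the same holds on $\overline{\mathbb C}_+$. This gives the exponent $2\alpha/3$.

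*Stability bounds the error.* Consider any stabilizing quadrature. Fix $0<\delta<\alpha/(2n+4)$, on which constants may now depend. Put $\Omega=e^{\delta r}$ and $\Theta=e^{(\alpha-\delta)r}$. We claim that

$$|\mathcal E(\delta+i\omega)|\le C|\omega|\qquad(|\omega|\ge\Omega).\tag{28}$$

Consider discs centered at $2\alpha+i\omega$. By stability, $y=\log(1-R\mathcal E)$ is analytic on the disc of radius $2\alpha$. There $\operatorname{Re}y\le Cr$, by (19). On the disc of radius $\alpha$ we have $|\mathcal E|\le Cr^n$, so a suitable branch satisfies $|y|\le Cr^n/\Omega$.

The Borel–Carathéodory inequality gives $|y|\le Cr$ on the disc of radius $2\alpha-\delta/2$. By Hadamard's three-circle theorem,

$$|y(\delta+i\omega)|\le(Cr)^{1-\vartheta}(Cr^n/\Omega)^\vartheta$$

for a fixed $\vartheta\in(0,1)$. The right side tends to zero as $r\to\infty$. Hence $|R\mathcal E|\le1$ at $\delta+i\omega$, which proves (28).

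*The sum is large at one point.* Let $\lambda$ be an eigenvalue of $A$ with real part $\alpha$. Since $(A-\lambda I)\operatorname{adj}(\lambda I-A)=0$,

$$b_r(\lambda)=e^{\lambda r}b_0(\lambda)=-e^{\lambda r}\Delta_0(\lambda)\ne0.$$

The polynomial $b_r$ has degree less than $n$. Interpolate it at the points $\delta+il\Omega$, $1\le l\le n$. The Lagrange basis polynomials are bounded at $\lambda$, so $|b_r(s_*)|\ge ce^{\alpha r}$ at one of these points $s_*$. Thus $|I_r(s_*)|\ge c\Theta\Omega^{-n}$, and (28) gives

$$|S(s_*)|\ge c\,\Theta\,\Omega^{-n}.\tag{29}$$

*Equidistant nodes.* The function $|S(\delta+i\omega)|$ has a period of at most $2\pi N/r$. So it takes the value $|S(s_*)|$ at some $\omega\in[\Omega^{n+1},\Omega^{n+1}+2\pi N/r]$. At that point $|I_r|\le Cr^n\Theta\Omega^{-n-1}$, and $|\mathcal E|\le C(\Omega^{n+1}+N)$ by (28). Comparison with (29) gives

$$N\ge c\,e^{(\alpha-(n+1)\delta)r}.$$

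*Arbitrary nodes.* Put $\eta=1/(N\Omega^{n+2})$. Mollifying the indicator of the $\eta$-neighborhood of the nodes gives a smooth function $\rho:\mathbb R\to[0,1]$ that equals one at every node. Its support has measure at most $CN\eta$, and $|\rho''|\le C\eta^{-2}$. Write $\rho(\theta)=\int\widehat\rho(\xi)e^{i\xi\theta}d\xi$. Then $|\widehat\rho|\le CN\eta$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\int(1+\eta|\xi|)|\widehat\rho|\,d\xi\le C\eta^{-1/2}\Big(\int(1+\eta|\xi|)^4|\widehat\rho|^2d\xi\Big)^{1/2}\le C\sqrt N.$$

Since $\rho=1$ at the nodes,

$$S(s_*)=\int_0^r\rho(\theta)g(\theta)e^{-s_*\theta}d\theta+\int\widehat\rho(\xi)\,\mathcal E(s_*-i\xi)\,d\xi.$$

The first integral has modulus at most $CN\eta\,r^n\Theta$. In the second, the range $|\operatorname{Im}s_*-\xi|<\Omega$ contributes at most $C\Omega N\eta\,r^n\Theta$, because $|\mathcal E|\le Cr^n\Theta$ on $\operatorname{Re}s=\delta$. By (28), the remaining range contributes at most

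$$C\int(\Omega+|\xi|)|\widehat\rho|\,d\xi\le C\sqrt N/\eta.$$

Therefore

$$|S(s_*)|\le Cr^n\Theta\,\Omega^{-n-1}+CN^{3/2}\Omega^{n+2}.$$

Comparison with (29) gives $N^{3/2}\ge c\,e^{(\alpha-(2n+3)\delta)r}$. Letting $r\to\infty$ and then $\delta\to0$ proves both lower bounds. ■
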